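# Coordinate selection independent of dimension, noise and data for Bayesian inversion with Laplace prior

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian inverse problems in $\mathbb R^d$ with a product-form Laplace prior and a log-concave likelihood that depends on $m$ linear measurements. Certified coordinate selection infers a few coordinates and draws the others from the prior. Its certificate is a posterior expectation, and it may need nearly all $d$ coordinates even when $m=1$. We prove that $O(m^2\varepsilon^{-2}\log(m/\varepsilon))$ coordinates always suffice to approximate the full posterior within Hellinger distance $\varepsilon$, if the others are obtained by minimizing one randomly weighted logarithmic barrier in $\mathbb R^m$. This bound does not depend on $d$, the forward operator, the prior rates, the noise or the data. The coordinates are found without sampling, from one convex program and leverage scores. With a rejection step that takes $O(1)$ expected trials, $O(m^2\log^5(m/\varepsilon))$ coordinates suffice in total variation. For Gaussian noise we also prove an exact identity: one barrier minimization samples the posterior with the prior changed explicitly in at most $m$ random, known coordinates.

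**Keywords:** Bayesian inverse problems, dimension reduction, Laplace prior, leverage scores, logarithmic barrier.

## 1 Introduction

In many Bayesian inverse problems, a finely discretized unknown $x\in\mathbb R^d$ is inferred from a much smaller number of measurements. The basic model is

$$y=Ax+\text{noise},\tag{1}$$

with $A\in\mathbb R^{m\times d}$. When $x$ is expected to be sparse, a common prior $\pi_0$ is the product of Laplace laws with rates $\delta_i>0$. The posterior is then

$$\pi(x)\propto \ell(Ax)\exp\Big(-\sum_{i=1}^d\delta_i|x_i|\Big).\tag{2}$$

We assume that $\ell:\mathbb R^m\to[0,\infty)$ is log-concave and upper semicontinuous, and that (2) can be normalized. This covers Gaussian noise, which gives the Bayesian lasso [1], as well as Laplace noise and Poisson, logistic or quantized observations. By restricting $\ell$ to the range of $A$, we may assume that $A$ has rank $m\ge1$.

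Certified dimension reduction [2–4] confines inference to the directions that the data inform. For a Gaussian prior, the $m$ rows of $A$ give an exact reduction, because the law of $Ax$ and the conditional law of $x$ given $Ax$ are both explicit. For a Laplace prior neither is. Flock, Dong, Uribe and Zahm [5] therefore select a set $\mathcal I$ of coordinates and draw the others from the prior. They bound the squared Hellinger error by

$$4\sum_{i\notin\mathcal I}\delta_i^{-2}\,\mathbb E_\pi\big[(\partial_i\log \ell(Ax))^2\big].\tag{3}$$

In [6] they apply the same method to the variances in a Gaussian mixture representation of the prior.

These certificates leave open how many coordinates are needed. They are also expectations under the unknown posterior, and they concern a reduced likelihood that must be approximated further in practice. In the super-resolution experiment of [5] the bound is very large, and that paper closes by asking for more general diagnostics and better reduced likelihoods. Without any reduction, the available mixing bounds for Bayesian lasso samplers grow polynomially with $d$ [7, 8].

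We show that the number of coordinates can be bounded in terms of $m$ and the accuracy alone. To achieve this, the unselected coordinates are drawn independently and then rescaled together, so that they make a prescribed contribution to $Ax$. The paper contains the following results.

- For every posterior (2), $O(m^2\varepsilon^{-2}\log(m/\varepsilon))$ coordinates give Hellinger error at most $\varepsilon$ (Theorems 3 and 4). The certificate contains no expectation, and it covers the explicit log-concave reduced density that is actually sampled.
- For data drawn from the model, log-concavity of $\ell$ can be dropped, and the selection does not depend on the data (Corollary 5).
- A rejection step makes the dependence on $\varepsilon$ polylogarithmic (Theorem 6). With one more factor of $m$, the cost of evaluating the reduced density is also independent of $d$ (Proposition 7).
- For Gaussian noise, one convex minimization produces a sample whose law differs from $\pi$ by an explicit factor in at most $m$ coordinates (Theorem 8).
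- No bound independent of $d$ is possible if the unselected coordinates are conditionally independent, as they are in [5] (Proposition 10).

Several ingredients are known. Adjusting a parameter until a simulated sample matches a statistic, and weighting by a Jacobian, is conditional Monte Carlo [9, 10]. Randomize-then-optimize has been applied to $\ell_1$ priors through a transformation to a Gaussian [11]. Weighted barrier minimizers come from interior point methods [12], and the barrier is used as a log-Laplace transform for polytope sampling in [13]. Our reduced density uses the exponent of the saddlepoint approximation [14], for which errors of order $m^2/n$ are known for sums of $n$ vectors in $\mathbb R^m$ under regularity conditions [15]. Conditional limit theorems describe part of an i.i.d. sample given a fixed number of statistics [16, 17]. Our greedy rule is a matrix analogue of the critical index of a halfspace [18]. To our knowledge, neither a bound uniform over all posteriors (2) nor the identity in Theorem 8 was known.

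Section 2 constructs and certifies the approximation, and section 3 gives the samplers. Section 4 treats Gaussian likelihoods, section 5 contains examples, and section 6 concludes. Proofs are in Appendix A.

Throughout, $c$ and $C$ are positive universal constants that may change from line to line, $|\cdot|$ is the Euclidean norm, and $\mathbf 1$ is a vector of ones. We write $H(\pi,\tilde\pi)^2=\frac12\int(\sqrt{d\pi}-\sqrt{d\tilde\pi})^2$ for the squared Hellinger distance and $\mathrm{TV}$ for the total variation distance.

## 2 Coordinate selection with barrier completion

We first put the posterior in a form in which the data agree with the prior mean. We then define the approximation and bound its error.

### 2.1 Centering the posterior

Let $n=2d$ and define $K_0\in\mathbb R^{d\times n}$ by $(K_0z)_i=(z_i-z_{d+i})/\delta_i$. A Laplace variable is a difference of independent exponentials. Hence $\pi$ is the law of $K_0z$ when $z\in\mathbb R^n_+$ has density proportional to $\ell(AK_0z)e^{-\mathbf 1^\top z}$. Consider the concave maximization

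$$z^*=\arg\max_{z>0}\ \log\ell(AK_0z)+\sum_{j=1}^n(\log z_j-z_j).\tag{4}$$

**Lemma 1.** *The maximizer $z^*$ exists and is unique. Put $K=K_0\operatorname{diag}(z^*)$ and $B=AK$. There is a vector $\theta_0$ with $B^\top\theta_0=z^*-\mathbf 1$, and the log-concave function*

$$\ell_0(a)=e^{-\theta_0^\top a}\,\ell(B\mathbf 1+a)/\ell(B\mathbf 1)$$

*satisfies $\ell_0\le\ell_0(0)=1$. The posterior is the law of $x=Kz$, where*

$$\pi(z)\propto\ell_0\big(B(z-\mathbf 1)\big)\,e^{-\mathbf 1^\top z},\qquad z\in\mathbb R^n_+.\tag{5}$$

The proof is in section A.1.

*Remark 1.* Our approximation results use only the form (5). They therefore also hold for an exponential prior, with $n=d$ and $K_0=\operatorname{diag}(1/\delta_i)$.

### 2.2 Approximating the posterior

Let $b_j$ be the columns of $B$. Choose $\mathcal I\subset\{1,\dots,n\}$, with size $r$ and complement $\mathcal J$. The selected variables $z_{\mathcal I}$ involve at most $r$ coordinates of $x$. Given a smoothing parameter $0<\eta\le1/2$, define

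$$G=\eta B_{\mathcal I},\qquad M=GG^\top+B_{\mathcal J}B_{\mathcal J}^\top,\qquad \tau_j=b_j^\top M^{-1}b_j\quad(j\in\mathcal J).\tag{6}$$

The leverage scores $\tau_j$ are our diagnostic.

We write $z_{\mathcal I}=v+\eta\zeta$ and collect everything except $v$ into

$$t=G\zeta+B_{\mathcal J}(z_{\mathcal J}-\mathbf 1),\qquad\text{so that}\qquad B(z-\mathbf 1)=B_{\mathcal I}(v-\mathbf 1)+t.\tag{7}$$

Let $\mathcal T$ be the open convex set of values of $t$ for $\zeta\in\mathbb R^r$ and $z_{\mathcal J}>0$. If $\zeta$ is standard normal and the $z_j$ are standard exponential, all independent, then $t$ has log-Laplace transform

$$\Lambda(\theta)=\tfrac12|G^\top\theta|^2+\sum_{j\in\mathcal J}\psi(b_j^\top\theta),\qquad\psi(u)=-\log(1-u)-u.\tag{8}$$

Its domain $\Theta$ is the set on which $s_j=1-b_j^\top\theta>0$ for all $j\in\mathcal J$. Let $\Lambda^*(t)=\sup_\theta(\theta^\top t-\Lambda(\theta))$. The *reduced density* is the log-concave density

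$$\pi_{\rm red}(v,t)\propto\ell_0\big(B_{\mathcal I}(v-\mathbf 1)+t\big)\,e^{-\mathbf 1^\top v-\Lambda^*(t)},\qquad (v,t)\in\mathbb R^r_+\times\mathbb R^m.\tag{9}$$

A draw $(v,t)$ from (9) is *completed* as follows. Draw independently $\xi\sim\mathcal N(0,I_r)$ and standard exponential weights $w_j$, $j\in\mathcal J$. Let $\theta\in\Theta$ minimize

$$\Phi(\theta)=\tfrac12|\xi+G^\top\theta|^2-\theta^\top(t+B_{\mathcal J}\mathbf 1)-\sum_{j\in\mathcal J}w_j\log(1-b_j^\top\theta),\tag{10}$$

and set

$$\zeta=\xi+G^\top\theta,\qquad z_{\mathcal I}=v+\eta\zeta,\qquad z_j=w_j/s_j\quad(j\in\mathcal J).\tag{11}$$

The equation $\nabla\Phi(\theta)=0$ is exactly (7). Our approximation $\tilde\pi$ is the law of $x=Kz$.

To describe it, define the smoothed posterior

$$\pi_\eta(v,\zeta,z_{\mathcal J})\propto\ell_0\big(B(z-\mathbf 1)\big)\,e^{-\mathbf 1^\top v-|\zeta|^2/2-\mathbf 1^\top z_{\mathcal J}},\qquad v,z_{\mathcal J}>0.\tag{12}$$

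**Proposition 2.** *The function $\Lambda^*$ is finite exactly on $\mathcal T$, and (10) has a unique minimizer for every $t\in\mathcal T$. The variables $(v,\zeta,z_{\mathcal J},\theta)$ generated above have density*

$$q\propto\pi_\eta(v,\zeta,z_{\mathcal J})\;e^{\theta^\top t-\Lambda(\theta)-\Lambda^*(t)}\;D,\qquad D=\det\Big(GG^\top+\sum_{j\in\mathcal J}\frac{z_j}{s_j}b_jb_j^\top\Big),\tag{13}$$

*where $\theta\in\Theta$ and $t$ is given by (7).*

The proof is in section A.2. Once $t$ is fixed, only $D$ couples $\theta$ to the coordinates. This factor does not contain the likelihood, and its fluctuations are controlled by the leverage scores.

### 2.3 A certificate without posterior expectations

**Theorem 3.** *For every $\mathcal I$, every $\eta\in(0,1/2]$ and every $\lambda>0$ such that $\tau_j\le\lambda$ for all $j\in\mathcal J$,*

$$H(\pi,\tilde\pi)^2\le C\big(m\lambda+\eta(r+m)^2\big).\tag{14}$$

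The proof is in section A.4.

The bound suggests a *greedy rule*. Start from $\mathcal I=\emptyset$. While some $j\notin\mathcal I$ has $\tau_j>\lambda$, add one such $j$ to $\mathcal I$ and recompute (6).

**Theorem 4.** *The greedy rule stops with*

$$r\le3m\lambda^{-1}\log(1/\eta).\tag{15}$$

*Let $0<\varepsilon\le1/2$, let $\lambda=c\varepsilon^2/m$ with $c$ a sufficiently small universal constant, and let*

$$\eta=(\varepsilon\lambda/m)^4.\tag{16}$$

*Then, for every posterior (2),*

$$H(\pi,\tilde\pi)\le\varepsilon\qquad\text{and}\qquad r\le C\,\frac{m^2}{\varepsilon^2}\log\frac m\varepsilon.$$

The proof is in section A.5.

*Remark 2.* The smoothing is needed for (15). Take $m=1$ and columns $\pm2^{-i}$. With $\eta=0$, the largest unselected column always has leverage at least $3/8$, so for small $\lambda$ the rule would select everything.

The same construction applies to likelihoods that are not log-concave, if the error is averaged over the data.

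**Corollary 5.** *Let $x\sim\pi_0$, and let $y$ given $x$ have an arbitrary jointly measurable density $\ell_y(Ax)$. Denote the posterior by $\pi^y$. Construct $B$ and $\mathcal I$ as in Theorem 4 for $\ell\equiv1$. Define $\tilde\pi^y$ by using $\ell_y(B\mathbf 1+\cdot)$ in place of $\ell_0$ in (9), and arbitrarily if this cannot be normalized. Then $\mathbb E_y H(\pi^y,\tilde\pi^y)^2\le4\varepsilon^2$.*

The proof is in section A.5.

## 3 Sampling algorithms

We give one sampler for $\tilde\pi$ and one that reaches high accuracy for $\pi$. Convex minimizations and draws from the reduced density are taken to be exact.

### 3.1 Sampling the approximation

**Algorithm 1** Selection and completion

*Require:* threshold $\lambda$, smoothing parameter $\eta$.

1. Solve (4) and form $K$, $B$ and $\ell_0$.
2. Select $\mathcal I$ by the greedy rule.
3. Draw $(v,t)$ from (9).
4. Draw $\xi$ and $w$, minimize (10), and return $x=Kz$ with $z$ from (11).

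Steps 1 and 2 are performed once. Step 3 is a log-concave sampling problem in dimension $r+m$. A Newton iteration in step 4 costs $O(dm^2)$ operations.

### 3.2 High accuracy by rejection

Let $\vartheta=\vartheta(t)$ attain the supremum that defines $\Lambda^*(t)$, and let $Q_t=\nabla^2\Lambda(\vartheta)$. To a draw of Algorithm 1 we attach the weight

$$\omega=\frac{\sqrt{\det Q_t}}{D}\exp\Big(\Lambda(\theta)+\Lambda^*(t)-\theta^\top t-\tfrac12(\theta-\vartheta)^\top Q_t(\theta-\vartheta)\Big).\tag{17}$$

**Algorithm 2** Completion with rejection

*Require:* accuracy $\varepsilon$, output of steps 1 and 2 of Algorithm 1.

1. Make one pilot draw by steps 3 and 4 of Algorithm 1, and record its weight $\omega_1$.
2. Make further independent draws, accepting each with probability $\min\{1,\omega/(e^2\omega_1)\}$.
3. Return the first accepted draw. If there is none in $\lceil40\log(4/\varepsilon)\rceil$ trials, return the last draw.

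**Theorem 6.** *Let $0<\varepsilon\le1/2$, let $\lambda=c/(m\log^4(1/\varepsilon))$ with $c$ a sufficiently small universal constant, and choose $\eta$ by (16). For every posterior (2),*

$$r\le Cm^2\log^5(m/\varepsilon).$$

*Algorithm 2 makes at most $C$ draws in expectation, and its output is within total variation distance $\varepsilon$ of $\pi$.*

The proof is in section A.6.

### 3.3 A reduced density that does not involve $d$

Evaluating $\Lambda^*$ requires all the columns of $B$. The *quadratic variant* replaces $\Lambda^*(t)$ in (9) by $\frac12t^\top M^{-1}t$, in the spirit of the approximation error method [19]. Its reduced density involves only $\ell_0$, an $m\times r$ matrix and an $m\times m$ matrix.

The completion is unchanged, and (17) is multiplied by $\exp(\frac12t^\top M^{-1}t-\Lambda^*(t))$. A draw with $t\notin\mathcal T$ gives $x=0$ and weight zero. If the pilot has weight zero, it is returned.

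**Proposition 7.** *For the quadratic variant, Theorem 3 holds with $m^2\lambda$ in place of $m\lambda$. Theorem 6 holds with $\lambda=c/(m^2\log^4(1/\varepsilon))$ and $r\le Cm^3\log^5(m/\varepsilon)$.*

The proof is in section A.7.

## 4 Further results for Gaussian likelihood

In this section the noise is Gaussian and has been whitened, so that $\ell(a)=\exp(-\frac12|y-a|^2)$.

### 4.1 An exact selection of at most $m$ coordinates

If the selected set is allowed to be random, the completion has no error at all. No centering or smoothing is needed here. Index the $2d$ variables by $j=(i,\sigma)$ with $\sigma=\pm1$. In this subsection $B$ has columns $b_j=\sigma a_i/\delta_i$, where $a_i$ is the $i$-th column of $A$.

Draw independently $\xi\sim\mathcal N(0,I_m)$ and standard exponentials $w_j$. With $s_j=1-b_j^\top\theta$, compute

$$\theta=\arg\min_\theta\ \tfrac12|\theta+\xi-y|^2-\sum_jw_j\log s_j,\qquad z_j=\frac{w_j}{s_j},\qquad x_i=\frac{z_{(i,+)}-z_{(i,-)}}{\delta_i}.\tag{18}$$

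Then draw a set $S$ of indices with probability proportional to

$$\det(B_S^\top B_S)\prod_{j\in S}z_j/s_j,\tag{19}$$

where the empty set has weight one. This is a determinantal point process, which can be sampled by linear algebra [20].

**Theorem 8.** *The set $S$ has at most $m$ elements, and it contains at most one of $(i,+)$ and $(i,-)$ for each $i$. Conditionally on $S$, the density of $x$ is exactly proportional to*

$$\pi(x)\prod_{(i,\sigma)\in S}\big(1+2\delta_i\max\{\sigma x_i,0\}\big).\tag{20}$$

The proof is in section A.8.

Thus, given $S$ and the coordinates that it names, all the other coordinates follow the exact conditional posterior. Accepting $x$ with probability equal to the reciprocal of the product in (20) gives an exact draw from $\pi$. The product has up to $m$ factors, so this sampler is suited to small $m$.

### 4.2 Operators of approximately low rank

We return to the matrix $B$ of Lemma 1, for which now $\ell_0(a)=e^{-|a|^2/2}$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values, and let $U_k$ hold its first $k\ge1$ left singular vectors. Define

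$$\pi_k(z)\propto\exp\big(-\tfrac12|U_k^\top B(z-\mathbf 1)|^2-\mathbf 1^\top z\big),\qquad z\in\mathbb R^n_+.$$

**Proposition 9.** *We have $H(\pi,\pi_k)^2\le Ck^2\sum_{l>k}\sigma_l^2$.*

The proof is in section A.9. The density $\pi_k$ has the form (5) with rank $k$. Up to this error, Theorems 3, 4 and 6 therefore apply with $k$ in place of $m$.

## 5 Examples

### 5.1 One measurement

Let $d\ge2$, $\delta_i=1$ and $\ell(Ax)=\exp(-(x_1+\dots+x_d)^2/(2\sigma^2))$. Then $z^*=\mathbf 1$, and $\tau_j=1/(2d)$ for $\mathcal I=\emptyset$. Letting $\eta\to0$ in Theorem 3 gives $H(\pi,\tilde\pi)^2\le C/d$ at every noise level, with no coordinate selected. An independent completion behaves very differently.

**Proposition 10.** *Fix $d$. For each $\sigma$, let $P_\sigma$ be a law on $\mathbb R^d$ under which, for some set $\mathcal I$ of at most $d-2$ coordinates of $x$, the remaining coordinates are independent given $x_{\mathcal I}$. Then $\liminf_{\sigma\to0}\mathrm{TV}(\pi,P_\sigma)\ge1/2$.*

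The proof is in section A.10. In particular, the approximation of [5] needs at least $d-1$ coordinates at small noise, whatever diagnostic and reduced likelihood it uses.

### 5.2 The order of the certificate

Take a standard exponential prior on $m$ blocks of $k$ coordinates. Let $A$ compute the block sums, and let $\ell\equiv1$ and $\mathcal I=\emptyset$, so that $\lambda=1/k$. In each block, $e^{-\Lambda^*(t)}\propto(k+t)^ke^{-t}$. The block sums are therefore independent $\mathrm{Gamma}(k+1)$ variables under $\tilde\pi$ and independent $\mathrm{Gamma}(k)$ variables under $\pi$. Since $(\log\Gamma)''(a)\ge1/a$,

$$H(\pi,\tilde\pi)^2\ge1-\Big(\frac{\Gamma(k+1/2)}{\sqrt{\Gamma(k)\Gamma(k+1)}}\Big)^m\ge1-e^{-m\lambda/16}.$$

Hence, over posteriors of the form (5), the term $m\lambda$ in (14) has the correct order for our approximation.

## 6 Conclusions

For a Laplace prior and a log-concave likelihood of rank $m$, the number of coordinates that must be inferred is bounded by a function of $m$ and the accuracy alone. These coordinates can be found before any sampling, and the others are recovered by convex minimization in $\mathbb R^m$. Some dependence among the recovered coordinates is unavoidable.

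The worst-case bounds give a reduction when $d$ is large compared with $m^2$. We have not evaluated the universal constants or tested the method numerically. We also do not know whether another explicit completion achieves a deterministic selection of size nearly linear in $m$, as the random selection of Theorem 8 does for the conditional law.

## Appendix A Proofs

### A.1 Lemma 1

On the closed orthant, $\ell(AK_0z)e^{-\mathbf 1^\top z}$ is upper semicontinuous and log-concave with finite positive integral. It therefore decays exponentially. Its product with $\prod_jz_j$ attains a positive maximum at some $z^*>0$, which is unique by strict concavity in (4).

Let $f(z)=\log\ell(AK_0z)$ and $g_j=1-1/z_j^*$. Optimality along the segment from $z^*$ towards any $z\in\mathbb R^n$, together with concavity of $f$, gives

$$f(z)\le f(z^*)+g^\top(z-z^*).$$

Taking $z-z^*\in\ker AK_0$ shows that $g=K_0^\top A^\top\theta_0$ for some $\theta_0$. Hence $B^\top\theta_0=z^*-\mathbf 1$. Since $AK_0$ is onto, the displayed inequality says that $\ell_0\le1$. Finally, substituting $\operatorname{diag}(z^*)z$ for $z$ turns the density into a multiple of $\ell(Bz)e^{-\theta_0^\top Bz}e^{-\mathbf 1^\top z}$, which is (5). □

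### A.2 Proposition 2

The matrix $[G,B_{\mathcal J}]$ has rank $m$, so $\Phi$ is strictly convex. If $t=G\zeta'+B_{\mathcal J}(z'-\mathbf 1)$ with $z'>0$, then up to a constant

$$\Phi(\theta)=\tfrac12|\xi-\zeta'+G^\top\theta|^2+\sum_{j\in\mathcal J}(z_j's_j-w_j\log s_j).$$

This function has compact sublevel sets in $\Theta$, so it has a unique minimizer. The case $\xi=0$, $w=\mathbf 1$ shows that $\Lambda^*(t)$ is finite and that $\vartheta(t)$ exists.

If $t\notin\mathcal T$, separation gives $\theta\ne0$ with $G^\top\theta=0$, $B_{\mathcal J}^\top\theta\le0$ and $\theta^\top(t+B_{\mathcal J}\mathbf 1)\ge0$. Some $b_j^\top\theta$ is negative, and following the ray through $\theta$ shows that $\Lambda^*(t)=\infty$.

The density (9) is integrable because $\ell_0\le1$ and $\Lambda^*$ grows at least linearly. Its integral is positive because $\{\ell_0>0\}$ has interior points arbitrarily close to $0\in\mathcal T$.

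Consider the map

$$(\zeta,z_{\mathcal J},\theta)\mapsto(\xi,w,t)=\big(\zeta-G^\top\theta,\ (z_js_j)_j,\ G\zeta+B_{\mathcal J}(z_{\mathcal J}-\mathbf 1)\big).$$

Preimages correspond to critical points of $\Phi$, so the map is a bijection onto $\{w>0,\ t\in\mathcal T\}$. By taking a Schur complement, its Jacobian is

$$\det\begin{pmatrix}I&0&-G^\top\\0&\operatorname{diag}(s)&-\operatorname{diag}(z_{\mathcal J})B_{\mathcal J}^\top\\G&B_{\mathcal J}&0\end{pmatrix}=D\prod_{j\in\mathcal J}s_j>0.$$

Moreover, (7) and (8) give

$$-\tfrac12|\xi|^2-\mathbf 1^\top w+\sum_{j\in\mathcal J}\log s_j=-\tfrac12|\zeta|^2-\mathbf 1^\top z_{\mathcal J}+\theta^\top t-\Lambda(\theta).$$

The change of variables formula now yields (13). □

### A.3 Auxiliary inequalities

We use the following standard facts.

**(F1)** Marginals of log-concave functions are log-concave. A log-concave density $g$ on $\mathbb R^k$ with mean zero satisfies $\sup g\le e^kg(0)$ [21].

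**(F2)** A law is $a$-strongly log-concave if its density is $e^{-a|x|^2/2}$ times a log-concave function. Such a law has Poincaré constant at most $1/a$, and its centered 1-Lipschitz functions are sub-Gaussian with variance proxy $1/a$. The standard exponential law has Poincaré constant 4, and Poincaré inequalities tensorize. Under Poincaré constant 4, an $L$-Lipschitz $f$ satisfies $\mathbb P(|f-\mathbb Ef|>u)\le Ce^{-cu/L}$. See [22].

**(F3)** Let $f$ be a Lipschitz function of independent standard exponentials, with $|\nabla f|\le L$ and $\max_j|\partial_jf|\le L'$. Then $\mathbb P(f>\mathbb Ef+u)\le\exp(-c\min\{u^2/L^2,u/L'\})$ [23].

The next lemma is where the centering is used.

**Lemma 11.**

*(a) If $X$ is a log-concave random vector in $\mathbb R^k$ with mean zero, possibly supported on a subspace, then $\mathbb Ef(X)\ge(2e)^{-k}\mathbb Ef(X/2)$ for every $f\ge0$.*

*(b) Let $\phi\ge0$ satisfy $\phi(t/2)\ge(2e)^{-k}\phi(t)$ on $\mathbb R^k$, and let $g$ be log-concave with $g(0)>0$. If $t$ has density proportional to $\phi g$, then $\mathbb E\sqrt{g(0)/g(t)}\le(4e)^k$.*

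*(c) If in addition $g$ is a probability density with mean zero and log-Laplace transform $\Lambda_g$, then $\mathbb E\,e^{\Lambda_g^*(t/2)}\le C^k$.*

*Proof.* (a) Work in the span of $X$, where it has a density $g$. By (F1), $g(u/2)\ge\sqrt{g(0)g(u)}\ge e^{-k}g(u)$. Substituting $u/2$ for the variable in $\int fg$ gives the claim.

(b) We have

$$\int\phi g=2^{-k}\int\phi(t/2)g(t/2)\,dt\ge(4e)^{-k}\int\phi\sqrt{g(0)g}.$$

(c) For any $\theta$ and $t$, substitute $(t+u)/2$ for the variable in the Laplace transform. Log-concavity, (F1) and Jensen's inequality give

$$e^{\Lambda_g(\theta)}\ge2^{-k}e^{\theta^\top t/2}\sqrt{g(t)}\int e^{\theta^\top u/2}\sqrt{g(u)}\,du\ge(2\sqrt e)^{-k}e^{\theta^\top t/2}\sqrt{g(t)/g(0)}.$$

Hence $e^{\Lambda_g^*(t/2)}\le(2\sqrt e)^k\sqrt{g(0)/g(t)}$, and (b) applies. □

**Lemma 12.** *Let $h$ be a $C^1$ function of at most quadratic growth, and suppose that the laws $P_\alpha\propto e^{-\alpha h}P_0$, $0\le\alpha\le1$, are $\frac14$-strongly log-concave. Suppose also that $\|\nabla h\|_{L^p(P_\alpha)}\le\beta p$ for all $\alpha$ and all $p\ge2$, where $\beta\le1$. Then*

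$$H(P_0,P_1)^2\le C\beta^2,\qquad\|\log(dP_1/dP_0)\|_{L^p(P_\alpha)}\le C\beta p^2.$$

*Proof.* Let $f=h-\mathbb E_\alpha h$. The Poincaré inequality for $|f|^{p/2}$ and Hölder's inequality give $\|f\|_p^2\le\|f\|_{p/2}^2+p^2\|\nabla f\|_p^2$. Iterating down to an exponent at most 2 gives $\|f\|_p\le Cp\|\nabla f\|_p\le C\beta p^2$.

Next,

$$\log\frac{dP_1}{dP_0}=-h+\int_0^1\mathbb E_\alpha h\,d\alpha,\qquad\Big|\frac d{d\alpha}\mathbb E_\alpha h\Big|=\operatorname{Var}_\alpha h\le C\beta^2.$$

This proves the moment bound. It also bounds the Kullback–Leibler divergence, and hence $H^2$, by $C\beta^2$. □

### A.4 Theorem 3

We may assume that $m\lambda$ is below a small universal constant, since otherwise (14) is trivial. A factor $e^{Cm}$ can then be absorbed into $e^{-c/\lambda}$.

Replacing $B$ by $M^{-1/2}B$ and $\ell_0$ by $\ell_0(M^{1/2}\cdot)$ changes neither $\pi$ nor $\tilde\pi$, so we take $M=I$. From here to the end of section A.7, sums over $j$ run over $\mathcal J$. We have

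$$|b_j|^2=\tau_j\le\lambda,\qquad\sum_j\tau_j\le m,\qquad\sum_j\tau_j^2\le m\lambda,\qquad\|G\|,\|B_{\mathcal J}\|\le1.\tag{A1}$$

Put $R=1/(20\sqrt\lambda)$.

#### A.4.1 Smoothing the selected coordinates

We show that, as laws of $z$,

$$\mathrm{TV}(\pi,\pi_\eta)\le C\eta(r+m)^2.\tag{A2}$$

Let $k=4(r+m)$. We may assume $r\ge1$ and $k\eta\sqrt r\le1$. Define

$$f(z)=\ell_0(B(z-\mathbf 1))\,e^{-\mathbf 1^\top z}\,1_{\{z_{\mathcal J}>0\}},\qquad N(h)=\int_{z_{\mathcal I}>h\mathbf 1}f(z)\,dz.$$

The function $N$ is finite, and it is log-concave by (F1).

Let $z$ have independent standard exponential entries. Apply Lemma 11(a) to $X=(X_1,X_2)=(z_{\mathcal I}-\mathbf 1,B_{\mathcal J}(z_{\mathcal J}-\mathbf 1))$ and to the function $\ell_0(B_{\mathcal I}X_1+X_2)1_{\{X_1>-\mathbf 1/2\}}$. Since $\ell_0(a/2)\ge\ell_0(a)$, we obtain $N(1/2)\ge e^{-k/2}N(0)$. By log-concavity, for all $h\ge0$,

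$$N(-h)\le e^{kh}N(0),\qquad N(h)\ge(1-kh)N(0).$$

Integrating out $\zeta$ in (12) and completing the square shows that $z$ has density proportional to $f(z)\,\mathbb P(z_{\mathcal I}>\eta\zeta'+\eta^2\mathbf 1)$, where $\zeta'\sim\mathcal N(0,I_r)$. Let $h=\eta(1+|\zeta'|)$. The $L^1$ distance between this function and $f1_{\{z_{\mathcal I}>0\}}$ is at most

$$\mathbb E[N(-h)-N(h)]\le2N(0)\,\mathbb E[khe^{kh}]\le Ck\eta\sqrt r\,N(0).$$

Normalizing proves (A2).

#### A.4.2 Localizing $t$

Let $\hat\psi$ be the $C^2$ function that equals $\psi$ on $[-\frac12,\frac12]$ and is quadratic on either side. Then $\frac49\le\hat\psi''\le4$, and $\hat\psi''$ is 16-Lipschitz. Define $\hat\Lambda$ by (8) with $\hat\psi$ in place of $\psi$. By (A1),

$$\tfrac49I\preceq\nabla^2\hat\Lambda\preceq4I,\qquad\hat\Lambda(\theta)=\Lambda(\theta)\quad\text{for }|\theta|\le10R.$$

For $|t|\le R$, the solution of $\nabla\hat\Lambda(\theta)=t$ has norm at most $\frac94|t|$, so it equals $\vartheta(t)$. On this ball, therefore,

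$$\nabla\Lambda^*=\vartheta,\qquad|\vartheta|\le\tfrac94|t|,\qquad\nabla^2\Lambda^*=Q_t^{-1}\succeq\tfrac14I.\tag{A3}$$

Taking $\theta=Rt/(8|t|)$ also shows that $\Lambda^*(t)\ge R^2/32$ whenever $|t|\ge R/2$.

Define

$$\phi(t)=\int_{v>0}\ell_0(B_{\mathcal I}(v-\mathbf 1)+t)\,e^{-\mathbf 1^\top v}dv.$$

This function is log-concave. Lemma 11(a), applied to $X=B_{\mathcal I}(v-\mathbf 1)$, gives $\phi(t/2)\ge(2e)^{-m}\phi(t)$.

Under $q$, the density of $t$ is proportional to $\phi e^{-\Lambda^*}$. Under $\pi_\eta$, it is proportional to $\phi g$, where $g$ is a log-concave density with mean zero and log-Laplace transform $\Lambda$. Parts (b) and (c) of Lemma 11 and Markov's inequality give

$$q(|t|>R)+\pi_\eta(|t|>R)\le C^me^{-R^2/64}\le e^{-c/\lambda}.\tag{A4}$$

#### A.4.3 An auxiliary law for $\theta$

For $|t|\le R$, define a probability density on $\mathbb R^m$ by

$$\kappa_t(\theta)=e^{-V_1(\theta)-Y(t)},\qquad V_1(\theta)=\hat\Lambda(\theta)-\theta^\top t+\Lambda^*(t),$$

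where $Y(t)$ is the normalization. Let $V_0(\theta)=\frac12(\theta-\vartheta)^\top Q_t(\theta-\vartheta)$ and $V_\alpha=\alpha V_1+(1-\alpha)V_0$. Each $V_\alpha$ has minimum value zero at $\vartheta$, and its Hessian lies between $\frac49I$ and $4I$. In particular, $|Y|\le Cm$.

Let $\bar\theta$ be the mean under the law proportional to $e^{-V_\alpha}$. Since $\mathbb E\nabla V_\alpha=0$,

$$\nabla V_\alpha(\bar\theta)=\alpha\sum_jb_j\big(\hat\psi'(b_j^\top\bar\theta)-\mathbb E\hat\psi'(b_j^\top\theta)\big).$$

By Taylor's formula and (F2), the $j$-th coefficient has absolute value at most $8\operatorname{Var}(b_j^\top\theta)\le18\tau_j$. Then (A1) and strong convexity give

$$|\bar\theta-\vartheta|\le41\sqrt{m\lambda}.\tag{A5}$$

For $\alpha=1$ we have $\nabla Y=\bar\theta-\vartheta$. Thus $Y$ is $41\sqrt{m\lambda}$-Lipschitz on the ball $|t|\le R$.

Let $\rho$ be the law obtained by drawing $(v,\zeta,z_{\mathcal J})$ from $\pi_\eta$ conditioned on $|t|\le R$, and then drawing $\theta\sim\kappa_t$. Let $\Omega=\{|\theta|\le10R\}$. By (A3), (A5) and (F2), $\mathbb E_{\kappa_t}|\theta|\le3R$ and

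$$\rho(\Omega^c)\le e^{-c/\lambda}.\tag{A6}$$

Write $\rho_\Omega=\rho(\cdot\mid\Omega)$ and $q_R=q(\cdot\mid|t|\le R)$. By (13),

$$\frac{d\rho_\Omega}{dq_R}\propto1_\Omega\,\frac{e^{-Y(t)}}D.\tag{A7}$$

#### A.4.4 Concentration of the determinant

In this step, expectations are taken under $q_R$. The variables $t,\xi,w$ are independent, and (A7) is a function of them. Their joint law has Poincaré constant at most 4, by (A3) and (F2).

Let $\mathcal G$ be the convex set of $(t,\xi,w)$ with $w>0$, $|t|\le R$ and

$$|G\xi|\le\frac R2,\qquad|B_{\mathcal J}(w-\mathbf 1)|\le\frac R2,\qquad\Big\|\sum_j(w_j-1)b_jb_j^\top\Big\|_F\le\frac12.$$

The three norms have means at most $\sqrt m$, $\sqrt m$ and $\sqrt{m\lambda}$. The first is controlled by (F2), and the second by (F3) with $L=1$ and $L'=\sqrt\lambda$. The partial derivatives of the third have the form $b_j^\top Ub_j$ with $\|U\|_F=1$, and

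$$\sum_j(b_j^\top Ub_j)^2\le\lambda\sum_j|Ub_j|^2\le\lambda.$$

So (F3) applies to it with $L=\sqrt\lambda$ and $L'=\lambda$. Altogether,

$$q_R(\mathcal G^c)\le3e^{-c/\lambda}.\tag{A8}$$

Fix a point of $\mathcal G$. For $|\theta|\le10R$ we have $\frac12\le s_j\le\frac32$, so

$$\tfrac29I\preceq Q:=\nabla^2\Phi(\theta)=GG^\top+\sum_jw_js_j^{-2}b_jb_j^\top\preceq6I.$$

Also $|\nabla\Phi(0)|\le2R$. On the sphere $|\theta|=10R$ we therefore have $\theta^\top\nabla\Phi(\theta)\ge\frac{200}9R^2-20R^2>0$, so the minimizer lies inside this sphere. Hence $\Omega$ holds on $\mathcal G$, and $D=\det Q$ satisfies $|\log D|\le Cm$ there.

Differentiating $\nabla\Phi(\theta)=0$ gives

$$Q\,d\theta=dt-G\,d\xi-\sum_js_j^{-1}b_j\,dw_j.$$

Thus the derivative of the minimizer with respect to $(t,\xi,w)$ has operator norm at most $C$ on $\mathcal G$. With $\gamma_j=s_j^{-2}b_j^\top Q^{-1}b_j\le18\tau_j$, we have

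$$d\log D=\sum_j\gamma_j\,dw_j+2\Big(\sum_j\frac{w_j\gamma_j}{s_j}b_j\Big)^{\!\top}d\theta.$$

Here $\sum_j\gamma_j^2\le Cm\lambda$. Since $\sum_jw_jb_jb_j^\top\preceq\frac32I$, the Cauchy–Schwarz inequality gives

$$\Big|\sum_j\frac{w_j\gamma_j}{s_j}b_j\Big|^2\le\frac32\sum_j\frac{w_j\gamma_j^2}{s_j^2}\le C\lambda\sum_jw_j|b_j|^2\le Cm\lambda.$$

As $\mathcal G$ is convex, $-Y-\log D$ is $C\sqrt{m\lambda}$-Lipschitz on $\mathcal G$. Extend it to a function $F$ on the whole space with the same Lipschitz constant, and truncate so that $|F|\le Cm$. Define

$$W=1_\Omega\,e^{-Y-\mathbb EF}/D.$$

On $\mathcal G$ we have $W=e^{F-\mathbb EF}$, and (F2) gives $\mathbb E(e^{F-\mathbb EF}-1)^2\le Cm\lambda$.

Outside $\mathcal G$ we use a form of the Ball–Barthe inequality [24],

$$\det\Big(GG^\top+\sum_jw_jb_jb_j^\top\Big)\ge\prod_jw_j^{\tau_j}.$$

Indeed, by the Cauchy–Binet formula the logarithm of the left side is convex in $(\log w_j)_j$, and at the origin it has value zero and gradient $(\tau_j)_j$. Since $s_j\le\frac32$ on $\Omega$, it follows that $W\le e^{Cm}\prod_jw_j^{-\tau_j}$. Therefore

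$$\mathbb EW^4\le e^{Cm}\prod_j\Gamma(1-4\tau_j)\le e^{Cm}.$$

The Cauchy–Schwarz inequality and (A8) now yield

$$\mathbb E(W-1)^2\le Cm\lambda+e^{Cm}e^{-c/\lambda}\le Cm\lambda.\tag{A9}$$

#### A.4.5 Conclusion of the proof

By (A7), $d\rho_\Omega/dq_R=W/\mathbb EW$. Hence (A9) gives

$$H(\rho_\Omega,q_R)^2\le\operatorname{Var}(W)/(\mathbb EW)^2\le Cm\lambda.$$

Consider the laws of $x$ under $\pi,\ \pi_\eta,\ \rho,\ \rho_\Omega,\ q_R,\ q$, in this order. The other four consecutive pairs are controlled by (A2), (A4) and (A6), because $H^2\le\mathrm{TV}$ and $e^{-c/\lambda}\le C\lambda$. The Hellinger distance does not increase under measurable maps, so the triangle inequality proves (14). □

### A.5 Theorem 4 and Corollary 5

Adding $j$ to $\mathcal I$ replaces $M$ by $M-(1-\eta^2)b_jb_j^\top$. This multiplies $\det M$ by $1-(1-\eta^2)\tau_j\le e^{-3\lambda/4}$. Initially $M=BB^\top$, and always $M\succeq\eta^2BB^\top$. Thus $e^{-3\lambda r/4}\ge\eta^{2m}$, which gives (15).

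For $\lambda\le1$ and $\eta$ as in (16), it follows that

$$\eta(r+m)^2\le16m^2\lambda^{-2}\eta\log^2(1/\eta)\le Cm^2\lambda^{-2}\eta^{3/4}\le C\varepsilon^3\lambda.\tag{A10}$$

Theorem 4 follows from (14), (15) and (A10).

For the corollary, let $\tilde\pi_0$ be the approximation for $\ell\equiv1$, so that $H(\pi_0,\tilde\pi_0)\le\varepsilon$. By (7), $Ax$ is a function of $(v,t)$. Hence $\tilde\pi^y$ is the posterior for the prior $\tilde\pi_0$.

Let $P$ and $\tilde P$ be the joint laws of $(x,y)$ under the two priors. Let $P'$ have the $y$-marginal of $P$ and the conditional laws $\tilde\pi^y$. Then $H(P,\tilde P)\le\varepsilon$. Also $H(\tilde P,P')$ equals the distance between the two $y$-marginals, which is at most $\varepsilon$. Therefore $\mathbb E_yH(\pi^y,\tilde\pi^y)^2=H(P,P')^2\le4\varepsilon^2$. □

### A.6 Theorem 6

The bound on $r$ follows from (15). We keep the notation of section A.4. Normalizing $M$ multiplies $\omega$ by a constant, which does not affect the algorithm.

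Let $p=\log(C_1/\varepsilon)$, where $C_1$ is a large universal constant. By the choice of $c$, the quantity $m\lambda p^4$ is as small as we wish.

Let $\nu$ be the law obtained by drawing from $\pi_\eta$ and then drawing $\theta\sim\mathcal N(\vartheta,Q_t^{-1})$. Let $\nu_R=\nu(\cdot\mid|t|\le R)$. By (13) and (17), there is a constant $\omega_0>0$ such that

$$(\omega/\omega_0)\,q=1_{\{\theta\in\Theta\}}\,\nu.\tag{A11}$$

Write $P\approx P'$ if $|\log(dP/dP')|\le\frac1{10}$ on an event that has probability at least $1-Ce^{-p}$ under both laws. We claim that

$$q\approx q_R\approx\rho_\Omega\approx\rho\approx\nu_R\approx\nu.\tag{A12}$$

The first, third and fifth relations follow from (A4) and (A6).

For the second, use the event $\mathcal G\cap\{|F-\mathbb EF|\le\frac1{20}\}$, and note that $|\mathbb EW-1|\le C\sqrt{m\lambda}$. By (F2) and (A8), the complement has $q_R$-probability at most $Ce^{-2p}$. By (A9) and the Cauchy–Schwarz inequality, it has $\rho_\Omega$-probability at most $Ce^{-p}$.

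For the fourth, fix $|t|\le R$ and take $h=V_1-V_0$ and $P_\alpha\propto e^{-V_\alpha}$. Put $u_j=b_j^\top(\theta-\vartheta)$. Taylor's formula and (A1) give $|\nabla h|^2\le64\sum_ju_j^4$. By (F2) and (A5), $\|u_j\|_{L^{2p'}(P_\alpha)}\le C\sqrt{p'\tau_j}$ for every $p'\ge2$. Hence

$$\|\nabla h\|^2_{L^{p'}(P_\alpha)}\le64\sum_j\|u_j\|^4_{L^{2p'}(P_\alpha)}\le Cp'^2m\lambda.$$

Lemma 12 applies with $\beta=C\sqrt{m\lambda}$. Markov's inequality for the $p$-th moment gives the fourth relation, uniformly in $t$.

Let $\mathcal E$ be the intersection of the five events. Split its complement according to the first event that fails, counting from either end of (A12). The preceding density ratios have product at most $e$. So $\mathcal E^c$ has probability at most $Ce^{-p}\le\varepsilon/4$ under both $q$ and $\nu$. On $\mathcal E$ we have $e^{-1}\le\omega/\omega_0\le e$.

Suppose that the pilot lies in $\mathcal E$. By (A11), an accepted draw has law proportional to

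$$\mu=\frac{\min\{\omega,e^2\omega_1\}}{\omega_0}\,q,\qquad\text{where}\qquad1_{\mathcal E}\,\nu\le\mu\le\nu.$$

This law is within $\varepsilon/4$ of $\nu$. Each trial succeeds with probability at least $e^{-3}(1-\varepsilon/4)\ge1/40$, so all trials fail with probability at most $\varepsilon/4$.

The pilot lies outside $\mathcal E$ with probability at most $\varepsilon/4$. By (A2) and (A10), the law of $x$ under $\nu$ is within $\varepsilon/4$ of $\pi$. These four errors sum to at most $\varepsilon$. The expected number of draws is at most $41+\frac\varepsilon4\lceil40\log(4/\varepsilon)\rceil\le C$. □

### A.7 Proposition 7

We may assume that $m^2\lambda$ is small and that $M=I$. Let $q'$ be the law generated by the quadratic variant, and let $q'_R=q'(\cdot\mid|t|\le R)$. Lemma 11(b) gives $q'(|t|>R)\le e^{-c/\lambda}$.

The laws $q'_R$ and $q_R$ differ only in the marginal of $t$. These marginals are $P_0$ and $P_1$, where

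$$P_\alpha\propto\phi(t)\,e^{-|t|^2/2-\alpha h(t)}\,1_{\{|t|\le R\}},\qquad h(t)=\Lambda^*(t)-\tfrac12|t|^2.$$

By (A3), each $P_\alpha$ is $\frac14$-strongly log-concave, and $|t|^2/2+\alpha h(t)\ge|t|^2/8$ on the ball. Lemma 11(b) then gives $\mathbb E_\alpha e^{|t|^2/16}\le(4e)^m$. It follows that $\big\||t|^2\big\|_{L^p(P_\alpha)}\le Cmp$ for all $p\ge2$.

Put $u_j=b_j^\top\vartheta$. Since $t=\nabla\Lambda(\vartheta)$ and $\psi'(u)-u=u^2/(1-u)$,

$$|\nabla h|=|\vartheta-t|\le2\Big(\sum_ju_j^4\Big)^{1/2}\le2\sqrt\lambda\,|\vartheta|^2\le C\sqrt\lambda\,|t|^2.$$

Lemma 12 therefore applies with $\beta=Cm\sqrt\lambda$. It gives $H(q'_R,q_R)^2\le Cm^2\lambda$, which proves the first assertion.

With $p$ as in section A.6 and $m^2\lambda p^4$ small, it also gives $q'\approx q'_R\approx q_R$. Use these two relations in place of the first one in (A12). Identity (A11) holds for $q'$ and the modified weight, so the rest of section A.6 is unchanged. □

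### A.8 Theorem 8

The objective in (18) is strongly convex and tends to infinity at the boundary of its domain. Its minimizer is characterized by $\theta+\xi+Bz=y$. Hence

$$(z,\theta)\mapsto(w,\xi)=\big((z_js_j)_j,\ y-Bz-\theta\big)$$

is a bijection from $\{z>0,\ s>0\}$ onto $\{w>0\}\times\mathbb R^m$. The absolute value of its Jacobian is $D\prod_js_j$, where now

$$D=\det\Big(I+\sum_j\frac{z_j}{s_j}b_jb_j^\top\Big)=\sum_S\det(B_S^\top B_S)\prod_{j\in S}\frac{z_j}{s_j}.$$

The second equality is the expansion in principal minors. In the density of $(w,\xi)$, the terms $\theta^\top Bz$ cancel:

$$-\mathbf 1^\top w-\tfrac12|\xi|^2=-\mathbf 1^\top z-\tfrac12|y-Bz|^2+\theta^\top y-\tfrac12|\theta|^2.$$

The normalizing constant of (19) is $D$, which cancels the determinant in the Jacobian. The joint density of $(z,\theta,S)$ is therefore proportional to

$$\det(B_S^\top B_S)\cdot\Big[e^{-\mathbf 1^\top z-|y-Bz|^2/2}\prod_{j\in S}z_j\Big]\cdot\Big[e^{\theta^\top y-|\theta|^2/2}\prod_{j\notin S}s_j\Big].$$

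Only sets of linearly independent columns occur, which proves the claims about $S$. Given $S$, the first bracket is the density of $z$ up to a constant.

Now use the variables $x_i$ and $u_i=\min\{z_{(i,+)},z_{(i,-)}\}$, a change of variables with constant Jacobian. The exponential in the first bracket becomes a multiple of $\pi(x)\prod_ie^{-2u_i}$, and $z_{(i,\sigma)}=u_i+\delta_i\max\{\sigma x_i,0\}$. Each $u_i$ occurs in at most one factor of the product, so integrating it out replaces it by $1/2$. This gives (20). □

### A.9 Proposition 9

Let $X_l$ be the component of $z-\mathbf 1$ along the $l$-th right singular vector of $B$. Then $\pi\propto f\pi_k$, where $f=\exp(-\frac12\sum_{l>k}\sigma_l^2X_l^2)\le1$. Therefore

$$H(\pi,\pi_k)^2\le1-\mathbb E_{\pi_k}\sqrt f\le\tfrac14\sum_{l>k}\sigma_l^2\,\mathbb E_{\pi_k}X_l^2.$$

Fix $l>k$. Let $g$ be the density of $(X_1,\dots,X_k,X_l)$ for independent standard exponential $z_j$, and let $\phi=\exp(-\frac12\sum_{i\le k}\sigma_i^2X_i^2)$. Since $\psi(u)\le2u^2$ for $|u|\le\frac12$, we have $\Lambda_g(0,\dots,0,\pm\frac12)\le\frac12$. Lemma 11(c) gives $\mathbb E_{\pi_k}e^{|X_l|/4}\le C^{k+1}$, and hence $\mathbb E_{\pi_k}X_l^2\le Ck^2$. □

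### A.10 Proposition 10

Choose distinct $j,k\notin\mathcal I$. Put $h=\sqrt\sigma$ and $E=\{|\sum_ix_i|\le h\}$. Let $a(x_{\mathcal I})$ be the least maximizer of $P_\sigma(|x_j-a|\le2h\mid x_{\mathcal I})$ over $a\in h\mathbb Z$, and let $E'=\{|x_j-a(x_{\mathcal I})|\le2h\}$.

Given all the other coordinates, $E$ confines $x_j$ to an interval of length $2h$. Conditional independence therefore gives $P_\sigma(E)\le P_\sigma(E')$.

Write $\pi(x)=\varphi_\sigma(\sum_ix_i)\pi_0(x)/Z_\sigma$, where $\varphi_\sigma$ is the $\mathcal N(0,\sigma^2)$ density. As $\sigma\to0$, the constant $Z_\sigma$ tends to the prior density of $\sum_ix_i$ at zero, which is positive. Hence $\pi(E^c)\le\varphi_\sigma(h)/Z_\sigma\to0$. The Laplace density is at most $1/2$, so integrating out $x_k$ and then $x_j$ gives $\pi(E')\le h/Z_\sigma\to0$. Consequently,

$$2\,\mathrm{TV}(\pi,P_\sigma)\ge\pi(E)-P_\sigma(E)+P_\sigma(E')-\pi(E')\ge\pi(E)-\pi(E')\to1.\qquad\square$$

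## References

[1] Park, T., Casella, G.: The Bayesian Lasso. Journal of the American Statistical Association **103**, 681–686 (2008)

[2] Zahm, O., Cui, T., Law, K., Spantini, A., Marzouk, Y.: Certified dimension reduction in nonlinear Bayesian inverse problems. Mathematics of Computation **91**, 1789–1835 (2022)

[3] Cui, T., Tong, X.T.: A unified performance analysis of likelihood-informed subspace methods. Bernoulli **28** (2022)

[4] Li, M.T., Marzouk, Y., Zahm, O.: Principal feature detection via ϕ-Sobolev inequalities. arXiv:2305.06172 (2023)

[5] Flock, R., Dong, Y., Uribe, F., Zahm, O.: Certified coordinate selection for high-dimensional Bayesian inversion with Laplace prior. Preprint (2023). https://doi.org/10.21203/rs.3.rs-3471448/v1

[6] Flock, R., Dong, Y., Uribe, F., Zahm, O.: Continuous Gaussian mixture solution for linear Bayesian inversion with application to Laplace priors. arXiv:2408.16594 (2024)

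[7] Lee, H., Zhang, K.: Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999 (2024)

[8] Cui, J., Qin, Q.: Convergence analysis of data augmentation algorithms in Bayesian lasso models with log-concave likelihoods. arXiv:2512.20041 (2025)

[9] Engen, S., Lillegård, M.: Stochastic simulations conditioned on sufficient statistics. Biometrika **84**, 235–240 (1997)

[10] Lindqvist, B.H., Taraldsen, G.: Monte Carlo conditioning on a sufficient statistic. Biometrika **92**, 451–464 (2005)

[11] Wang, Z., Bardsley, J.M., Solonen, A., Cui, T., Marzouk, Y.M.: Bayesian inverse problems with $l_1$ priors: a randomize-then-optimize approach. SIAM Journal on Scientific Computing **39**, S140–S166 (2017)

[12] Megiddo, N.: Pathways to the optimal set in linear programming. In: Progress in Mathematical Programming, pp. 131–158. Springer (1989)

[13] Gu, A., Shi, B., Tian, K., Yang, H.: Polytope sampling at the speed of isoperimetry. arXiv:2610.23775 (2026)

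[14] Daniels, H.E.: Saddlepoint approximations in statistics. Annals of Mathematical Statistics **25**, 631–650 (1954)

[15] Katsevich, A.: Saddle point approximation and central limit theorem for densities in high dimensions. arXiv:2510.21545 (2025)

[16] Diaconis, P., Freedman, D.A.: Conditional limit theorems for exponential families and finite versions of de Finetti's theorem. Journal of Theoretical Probability **1**, 381–410 (1988)

[17] Broniatowski, M., Caron, V.: Conditional inference in parametric models. arXiv:1202.0944 (2012)

[18] Servedio, R.A.: Every linear threshold function has a low-weight approximator. Computational Complexity **16**, 180–209 (2007)

[19] Kaipio, J., Somersalo, E.: Statistical inverse problems: discretization, model reduction and inverse crimes. Journal of Computational and Applied Mathematics **198**, 493–504 (2007)

[20] Kulesza, A., Taskar, B.: Determinantal point processes for machine learning. Foundations and Trends in Machine Learning **5**, 123–286 (2012)

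[21] Fradelizi, M.: Sections of convex bodies through their centroid. Archiv der Mathematik **69**, 515–522 (1997)

[22] Bakry, D., Gentil, I., Ledoux, M.: Analysis and Geometry of Markov Diffusion Operators. Springer (2014)

[23] Bobkov, S., Ledoux, M.: Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. Probability Theory and Related Fields **107**, 383–400 (1997)

[24] Barthe, F.: On a reverse form of the Brascamp–Lieb inequality. Inventiones Mathematicae **134**, 335–361 (1998)
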